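# A Short Convergence Proof for Greedy Regret Minimization in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lerer, and Brown (2022) showed that regret matching keeps its $O(1/\sqrt T)$ convergence rate when each iteration is weighted by a greedy line search. We give a short, self-contained proof: the reciprocal of the potential grows by at least a constant per iteration. One computation covers external and internal regret, with mixed policies or, in expectation, with sampled actions.

## 1 Introduction

Regret minimization computes an equilibrium by averaging the iterates of self-play, and the weights in that average matter in practice. Tammelin (2014) and Brown and Sandholm (2019) obtained large speedups from weight schedules fixed in advance. Zhang, Lerer, and Brown (2022), henceforth ZLB, proposed **greedy weights**, which selects each weight by a line search on the potential. Their Theorem 1 says that $T$ iterations yield an $O(1/\sqrt T)$-equilibrium.

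The only proof we know is the original one. It imports a one-step bound on the cumulative potential from Cesa-Bianchi and Lugosi (2006), compares the greedy weight with the uniform weight, and rescales the whole history after each iteration to restore an induction hypothesis.

In this paper we replace those steps by the inequality
$$\frac1{\text{new potential}}\;\ge\;\frac1{\text{old potential}}+\frac1C ,$$
which comes from expanding one square. The proof uses no cumulative potential, no rescaling and no earlier regret bound.

The reciprocal argument is classical in linear programming. It underlies the analysis of von Neumann's algorithm (Dantzig 1992; Epelman and Freund 2000) and of Chubanov's (2015) basic procedure; Peña, Rodríguez, and Soheili (2016) give further history. The orthogonality it needs is due to Blackwell (1956) and Hart and Mas-Colell (2000). Like ZLB, we bound the line search by evaluating one test weight. AmaniHamedani and Walton (2026) connect approachability to the related Frank–Wolfe method, with fixed steps $1/t$. Our contribution is to observe that the analysis of von Neumann's algorithm applies to greedy weights, even under sampling.

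We also examine the scope of the theorem. With sampled actions the bound cannot hold on every run, but the rate holds almost surely. For the low-inertia rule in ZLB's internal-regret experiments, the rate is false even in expectation, so internal regret matching must be taken in its standard potential-based form. The main proof is independent of these supplementary results.

## 2 Notation and Background

A game has $n$ players. Player $i$ has a set $A_i$ of at most $m$ actions and a payoff function $u_i$, extended multilinearly to mixed policies. Payoffs lie in an interval of length $\Delta>0$. We identify a joint action with its point mass. Norms are Euclidean, and $x_+$ is the coordinatewise positive part of $x$.

### 2.1 Equilibria in Games

Given a distribution $p$ over joint actions, the gain to player $i$ from a deviation $f:A_i\to A_i$ is
$$r_{i,f}(p)=\sum_a p(a)\,\big(u_i(f(a_i),a_{-i})-u_i(a)\big).$$
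We call $p$ an $\epsilon$-**correlated equilibrium** (CE) if no deviation gains more than $\epsilon$. It is an $\epsilon$-**coarse correlated equilibrium** (CCE) if no constant deviation does. The least such $\epsilon\ge0$ is the CE or CCE **gap**. In a two-player zero-sum game, adding the two players' constraints shows that the marginals of an $\epsilon$-CCE form a $2\epsilon$-Nash equilibrium.

### 2.2 Regret Minimization

Following Greenwald and Jafari (2003), we describe a kind of regret by a set $F_i$ of deviations for each player. For **external regret**, $F_i$ consists of the constant maps. For **internal regret**, it consists of the maps $b\to b'$ that change one action $b$ to another action $b'$ and fix the rest.

The **regret vector** $r(p)$ lists $r_{i,f}(p)$ for all $i$ and $f\in F_i$. It is linear in $p$. At a pure joint action it has at most $nm$ nonzero coordinates, each of absolute value at most $\Delta$. By convexity, every $p$ satisfies
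$$\|r(p)\|^2\le C:=nm\Delta^2. \tag{1}$$
The **potential** of a vector $x$ is $\phi(x)=\|x_+\|^2$.

Given regrets $x$, **regret matching** selects a product distribution $\sigma=\sigma_1\times\dots\times\sigma_n$ with
$$\sum_{f\in F_i}(x_{i,f})_+\,\big(f(\sigma_i)-\sigma_i\big)=0\qquad\text{for each } i, \tag{2}$$
where $f(\sigma_i)$ is the law of $f(a_i)$ for $a_i\sim\sigma_i$. If player $i$ has no positive regret, any $\sigma_i$ qualifies. Otherwise $\sigma_i$ is a stationary distribution of the finite Markov chain that applies $f$ with probability proportional to $(x_{i,f})_+$. For external regret, (2) is the usual rule of playing in proportion to positive regret. For internal regret, it is the stationary-distribution rule of Hart and Mas-Colell (2000).

Under **mixed play**, the iterate is $\sigma$ itself. Under **sampled play**, it is a joint action drawn from $\sigma$.

## 3 Greedy Weights

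We restate ZLB's procedure, writing $W$ for the total weight and $x^t$ for the weighted average regret. The cumulative regret is $R=Wx^t$.

> **Algorithm 1 (Greedy Weights).** Draw a random joint action $\bar\pi^0$, and set $x^0=r(\bar\pi^0)$ and $W=1$. For $t=1,\dots,T$:
>
> 1. Obtain $\pi^t$ from the regret minimizer at the current regrets, and set $r^t=r(\pi^t)$.
> 2. Choose $w\in[0,\infty]$ to minimize the potential of $x^t=(Wx^{t-1}+wr^t)/(W+w)$.
> 3. Set $\bar\pi^t=(W\bar\pi^{t-1}+w\pi^t)/(W+w)$, and add $w$ to $W$.
>
> Return $\bar\pi^T$.

Ties may be broken by any rule. The value $w=\infty$ means restarting from $\pi^t$ with $W=1$, and it is allowed so that a minimizer always exists. Thus $x^t$ minimizes $\phi$ on the segment from $x^{t-1}$ to $r^t$. By linearity, $x^t=r(\bar\pi^t)$.

A right triangle explains why this converges. Under mixed play, regret matching makes $x^{t-1}_+$ and $r^t$ perpendicular, so they are the legs of a right triangle at the origin. The line search does at least as well as the nearest point of the hypotenuse, whose distance $h$ from the origin satisfies
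$$\frac1{h^2}=\frac1{\|x^{t-1}_+\|^2}+\frac1{\|r^t\|^2}.$$
Adding up these increments gives ZLB's theorem, which we state with explicit constants.

**Theorem 1.** *Run Algorithm 1 for $T$ iterations with external or internal regret matching. Under mixed play, every run satisfies $\phi(x^T)\le C/(T+1)$, and $\bar\pi^T$ has*
$$\text{CCE gap}\le\Delta\sqrt{\frac{nm}{T+1}}\quad\text{(external)},\qquad \text{CE gap}\le\Delta m\sqrt{\frac{n}{T+1}}\quad\text{(internal)}.$$
*Under sampled play, the same bounds hold in expectation.*

Appendix A contains the proof. The constant $C$ equals ZLB's bound for external regret and is smaller than theirs by a factor of $m$ for internal regret.

## 4 Further Results on Sampling

### 4.1 Pure and Mixed Policies

Under sampling, some probabilistic qualification is necessary. Take the $2\times2$ game that pays both players $1$ if their actions agree and $0$ otherwise, and start at $(1,2)$. Both forms of regret matching next play $(2,1)$, and the line search weights the two profiles equally. The players now mix uniformly, and each further disagreement receives weight zero. For every $T$, the gap therefore stays at least $1/2$ with positive probability. Such runs are rare, as Appendix B shows.

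**Proposition 2.** *Under sampled play, $\Pr[\phi(x^T)\ge4C/T]\le e^{-\sqrt T/12}$ for all $T\ge1$. Consequently the gap of $\bar\pi^T$ is $O(1/\sqrt T)$ almost surely.*

### 4.2 Regret Matching with Inertia

For their internal-regret experiments, ZLB replace (2) by their own variant of Hart and Mas-Colell's inertia procedure. A player who last chose $b$ switches to $b'$ with probability
$$\frac{(R_{i,b\to b'})_+}{\alpha+\sum_{c\ne b}(R_{i,b\to c})_+},$$
and otherwise repeats $b$. They use $\alpha=10^{-10}$. The one-step bound imported in their proof assumes Blackwell's condition $\langle x_+^{t-1},r^t\rangle\le0$, which this rule can violate even on average. Appendix C shows that the conclusion also fails.

**Proposition 3.** *There is a fixed $2\times3$ game in which Algorithm 1, with this rule and a uniformly random start, has CE gap at least $1$ with probability at least $\frac16(e^2T)^{-2\alpha}$, for every $T\ge1$. For $0<\alpha<1/4$, its expected gap is therefore not $O(1/\sqrt T)$.*

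## 5 Conclusions and Future Work

Greedy weights converges for the same reason as von Neumann's algorithm: a line search toward a bounded perpendicular vector adds a constant to the reciprocal of the squared distance. Von Neumann's algorithm converges linearly under an interiority condition (Epelman and Freund 2000), and a variant with away steps does so on every feasible instance (Peña, Rodríguez, and Soheili 2016). Analogues for games might help explain the speedups that ZLB measured. We also leave open whether the inertia rule has an almost-sure asymptotic rate, which Proposition 3 does not exclude.

## References

AmaniHamedani, A.; and Walton, N. 2026. Optimization subject to approachability. arXiv:2612.28776.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1): 1–8.

Brown, N.; and Sandholm, T. 2019. Solving imperfect-information games via discounted regret minimization. In *AAAI*.

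Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chubanov, S. 2015. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming* 153: 687–713.

Dantzig, G. B. 1992. An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size. Technical report, Stanford University.

Epelman, M.; and Freund, R. M. 2000. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Mathematical Programming* 88(3): 451–485.

Greenwald, A.; and Jafari, A. 2003. A general class of no-regret learning algorithms and game-theoretic equilibria. In *COLT*.

Hart, S.; and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68(5): 1127–1150.

Jaggi, M. 2011. Convex optimization without projection steps. arXiv:1108.1170.

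Peña, J.; Rodríguez, D.; and Soheili, N. 2016. On the von Neumann and Frank–Wolfe algorithms with away steps. *SIAM Journal on Optimization* 26(1). arXiv:1507.04073.

Tammelin, O. 2014. Solving large imperfect information games using CFR+. arXiv:1407.5042.

Zhang, H.; Lerer, A.; and Brown, N. 2022. Equilibrium finding in normal-form games via greedy regret minimization. In *AAAI*. arXiv:2204.04826.

## Appendix A: Convergence Proof for Theorem 1

*Proof.* Let $e_t=\mathbb E\,\phi(x^t)$. Under mixed play, fix a run and omit the expectations. Fix $t\ge1$ and write $x=x^{t-1}$.

Applying the linear map $u_i(\cdot,\sigma_{-i})$ to (2) and summing over $i$ gives $\langle x_+,r(\sigma)\rangle=0$. Given the past, $r^t$ has mean $r(\sigma)$, so $\mathbb E\langle x_+,r^t\rangle=0$.

For any $s\ge0$, the line search may choose the point $(x+sr^t)/(1+s)$. Since $x\le x_+$ coordinatewise,
$$\phi(x^t)\le\frac{\|x_++s\,r^t\|^2}{(1+s)^2}. \tag{3}$$
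Put $s=e_{t-1}/C$, expand the square and take expectations. The cross term vanishes, so (1) gives
$$e_t\le\frac{e_{t-1}+s^2C}{(1+s)^2}=\frac{e_{t-1}}{1+s},\qquad\text{that is,}\qquad\frac1{e_t}\ge\frac1{e_{t-1}}+\frac1C, \tag{4}$$
with $1/0=\infty$. Since $e_0\le C$, it follows that $e_T\le C/(T+1)$.

Finally, $x^T=r(\bar\pi^T)$. In the external case, the gain of a constant deviation is one coordinate of $x^T$, hence at most $\|x^T_+\|$. In the internal case, the gain of any deviation $f$ is the sum of the at most $m$ coordinates $b\to f(b)$ with $f(b)\ne b$, hence at most $\sqrt m\,\|x^T_+\|$. The gap bounds follow from $\mathbb E\|x^T_+\|\le\sqrt{e_T}$. ∎

**Remarks.**

1. The proof applies to any regret minimizer with $\mathbb E\langle x^{t-1}_+,r^t\rangle\le0$.
2. In the choice of $s$ and in (4), any upper bound on $e_{t-1}$ may stand in for $e_{t-1}$. The bound $C/t$ gives $s=1/t$, which is ZLB's test weight. Theorem 1 therefore also holds with any weight floor up to $W/t$, including their floor $W/(2t)$.
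3. Under mixed play, using $\|r^t\|^2$ in place of $C$ gives the sharper bound $1/\phi(x^T)\ge1/\phi(x^0)+\sum_{t=1}^T\|r^t\|^{-2}$.

## Appendix B: Tail Bound for Proposition 2

*Proof.* Choose payoff units so that $C=1$, and let $Y_t=1/\phi(x^t)\in[1,\infty]$. The sequence $Y_t$ is nondecreasing because $w=0$ is allowed. Jaggi (2011) uses the same feature of line search for randomized Frank–Wolfe steps.

Suppose $Y_{t-1}<\infty$, and set $s=\phi(x^{t-1})$ and $g=\langle x^{t-1}_+,r^t\rangle$. Inequality (3) holds on every run and gives
$$Y_t\ge\frac{(1+s)^2}{s(1+s+2g)}\ge\frac{1+s-2g}{s}=Y_{t-1}+\xi_t,\qquad \xi_t:=1-\frac{2g}{s}.$$
The first denominator is nonnegative, and $Y_t=\infty$ if it vanishes. By monotonicity, $Y_t-Y_{t-1}\ge(\xi_t)_+$. Given the past, $\xi_t$ has mean $1$. Also $|g|\le\sqrt s$, so $\xi_t\le3\sqrt{Y_{t-1}}$.

Let $K=3\sqrt T$. On the event $Y_{t-1}\le T$, the inequality $e^{-y}\le1-y/2$ for $y\in[0,1]$ yields
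$$\mathbb E\big[e^{-(\xi_t)_+/K}\mid\text{past}\big]\le1-\frac1{2K}\le e^{-1/(2K)}.$$
Hence $G_t=e^{-Y_t/K}\,\mathbf 1[Y_t\le T]$ satisfies $\mathbb E G_t\le e^{-1/(2K)}\,\mathbb E G_{t-1}$, and $G_0\le1$. By Markov's inequality,
$$\Pr[Y_T\le T/4]\le e^{T/(4K)}\,\mathbb E G_T\le e^{-T/(4K)}=e^{-\sqrt T/12}.$$
These probabilities are summable. By the Borel–Cantelli lemma, almost surely $\phi(x^T)<4C/T$ for all large $T$. The gap is at most $\sqrt{m\,\phi(x^T)}$, as shown in Appendix A. ∎

## Appendix C: Counterexample for Proposition 3

*Proof.* Consider the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1, 1 | 0, 0 | 0, 0 |
| **2** | 0, 0 | 1, 1 | 4, 0 |

Follow the run that starts at $(1,3)$ and then alternates $(2,1),(1,2),(2,1),\dots$. At each of these profiles, the row player gains at least $1$ by exchanging her two actions. The CE gap on this run is therefore at least $1$, and it remains to bound the run's probability.

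The initial profile has weight $1$. Let $p$ and $q$ be the total weights of $(1,2)$ and $(2,1)$. All cumulative regrets vanish except
$$R_{1,1\to2}=4+p,\qquad R_{2,2\to1}=p,\qquad R_{1,2\to1}=R_{2,1\to2}=q,\qquad R_{2,3\to1}=1.$$
With $y=p+2$, the potential of the average regret is
$$\frac{2y^2+2q^2+9}{(y+q-1)^2}.$$
Starting from $(y,q)=(2,0)$, the line search minimizes this alternately in $q$ and in $y$. If one variable is fixed at $z>1$, the derivative in the other variable $v\ge0$ has the sign of $v(z-1)-z^2-9/2$. The unique minimizer is thus
$$v=\frac{z^2+9/2}{z-1}>z+1.$$
By induction, every chosen weight is positive and finite, and the variable updated at iteration $t$ becomes at least $t+2$.

So after iteration $t\ge0$, each player has exactly one positive regret out of her current action. It is at least $\max(t,1)$ and points to her next action on the run. Both players follow it with probability at least
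$$\Big(1+\frac{\alpha}{\max(t,1)}\Big)^{-2}\ge e^{-2\alpha/\max(t,1)}.$$
The start has probability $1/6$, and $\sum_{t=0}^{T-1}1/\max(t,1)\le2+\ln T$. The run therefore lasts through iteration $T$ with probability at least $\frac16(e^2T)^{-2\alpha}$. ∎
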